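\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{booktabs,array,tabularx,enumerate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hlow}{\underline{h}}

\title{Localized conformal inference with a bandwidth\\ chosen on the calibration fold}
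\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A localized conformal interval for an individual treatment effect is infinite when the kernel around the query holds too few calibration units. Widening the kernel until it holds enough makes the weights depend on the calibration sample, and the usual coverage proof fails. We determine what is lost. For i.i.d.\ calibration data and any family of kernels that increases continuously to one, stop at the first bandwidth whose calibration mass reaches an integer $m\ge2$. The miscoverage over the selected neighborhood is then at most $\alpha(m+1)/(m-1)$ at nominal level $\alpha$. Two extra units of kernel mass therefore give nonrandomized intervals that keep the finite-sample guarantee and are never infinite, provided each arm has at least $m$ calibration units. Examples with the Gaussian kernel show that the excess miscoverage can be $\alpha(2-\alpha+o(1))/m$, and that it can be of order $m^{-1/2}$ if the same rule is run on a grid. For unrestricted bandwidth rules, the worst-case miscoverage is $(1+o(1))\,\alpha\log(1/\alpha)$ as $\alpha\to0$. Finally, for the Gaussian kernel and a bounded covariate density that is bounded away from zero near the query, no valid procedure with finite intervals has neighborhoods of smaller worst-case expected mass, to first order as the level tends to zero.

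\medskip\noindent\textbf{Keywords:} conformal prediction; individual treatment effect; localized calibration; bandwidth selection; data-dependent weights; lower bounds.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A prediction interval for the individual treatment effect (ITE) $\tau_q=Y_q(1)-Y_q(0)$ is most useful when it is calibrated on units that resemble $q$. \citet{delbianco2026} obtain such intervals by weighting the calibration units of each treatment arm with a kernel centered at the covariate value $x_q$. For a bandwidth $h$ fixed in advance, their counterfactual intervals cover a unit drawn from the kernel neighborhood with probability at least $1-\alpha$. They cover the query itself with probability at least $1-\alpha-\varepsilon(h)$, where $\varepsilon(h)$ is a localization error.

These intervals are finite only if the kernel weights of the calibration units add up to at least $(1-\alpha)/\alpha$. In the main simulation of that paper, $4.7\%$ of the out-of-sample intervals are infinite at the selected bandwidth, and $48\%$ are infinite at the smallest bandwidth considered. The obvious remedy is to look at the calibration covariates and widen the kernel when it holds too little mass. \citet{delbianco2026} rule this out and select $h$ on the training fold, because their theorem requires weights that are a fixed function of the covariates. The difficulty is real. With a Gaussian kernel, moving one calibration unit changes the bandwidth, every other weight, and the target neighborhood. We ask how much coverage this dependence can cost, and how small a neighborhood can be if the interval must be finite.

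The cost depends strongly on the rule. Call the \emph{mass rule} the choice of the first bandwidth at which the calibration weights add up to at least $m$. We show that it is almost free, although it breaks weighted exchangeability. Rules that look only slightly different are not.

We prove four results, all for i.i.d.\ calibration data.
\begin{enumerate}[(1)]
\item For any kernel family that increases continuously to one, the mass rule with an integer $m\ge2$ has localized miscoverage at most $\alpha(m+1)/(m-1)$ (Theorem~\ref{thm:mass}). No smoothness is assumed and the dimension plays no role. After a small adjustment of the level, this gives ITE intervals that are never infinite and satisfy the pointwise bound with the expected localization error at the selected bandwidth (Corollary~\ref{cor:ite}). At the $90\%$ level, the required mass rises from $9$ to $11$ in sample and from $19$ to $21$ out of sample.
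\item The excess $2\alpha/(m-1)$ is nearly attained: with the Gaussian kernel it can be $\alpha(2-\alpha+o(1))/m$ as $m\to\infty$. On a fixed grid of bandwidths it can be of order $m^{-1/2}$, so no correction of order $1/m$ repairs the grid version (Theorem~\ref{thm:sharp}).
\item For arbitrary rules that keep a kernel mass of at least $m$, we find the worst-case miscoverage up to a factor $1+o(1)$ as $\alpha\to0$, uniformly in $m$ (Theorem~\ref{thm:any}). Without a constraint on the mass it is $(1+o(1))\,\alpha\log(1/\alpha)$. A rule that sees only covariates attains this.
\item For the Gaussian kernel and a bounded covariate density that is bounded away from zero near $x_q$, any procedure with finite intervals and miscoverage at most $\beta$ needs neighborhoods of expected mass $(1-o(1))/\beta$ for some outcome law, as $\beta\to0$ (Theorem~\ref{thm:size}). The mass rule needs at most $1/\beta+3$.
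\end{enumerate}
Table~\ref{tab:contrib} lists the origin of each ingredient.

\begin{table}[t]
\footnotesize
\centering
\caption{Ingredients of the results and their origin.}\label{tab:contrib}
\renewcommand{\arraystretch}{1.15}
\begin{tabularx}{\textwidth}{>{\raggedright\arraybackslash}X >{\raggedright\arraybackslash}p{4.3cm} >{\raggedright\arraybackslash}X}
\toprule
Ingredient & Origin & Role here\\
\midrule
Weighted quantile; localized coverage at a fixed bandwidth & \citet{tibshirani2019}; \citet{guan2023} & Starting point\\
ITE intervals from counterfactual intervals & \citet{lei2021} & Unchanged\\
Localization error; a mass target for the bandwidth & \citet{delbianco2026} & Target moved from the training fold to the calibration fold\\
Weighted count of miscovered units & \citet{harrison2012}; \citet{barber2023} & Extended to a separate bandwidth for each unit (Theorem~\ref{thm:mass})\\
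Beta comparison for the selected neighborhood & Uses the binomial comparison of \citet{hoeffding1963} & New (Lemma~\ref{lem:beta})\\
Worst cases of bandwidth rules & Scan argument in the manner of \citet{erdos1970} & New (Theorems~\ref{thm:sharp} and \ref{thm:any})\\
Smallest neighborhood with a finite interval & Prior from \citet{ferguson1989} & New (Theorem~\ref{thm:size})\\
\bottomrule
\end{tabularx}
\end{table}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} fixes the notation. The guarantees for the mass rule are in Section~\ref{sec:method} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:impl} covers implementation and Section~\ref{sec:discussion} the remaining questions. The Appendix contains all proofs.

\section{Related work}
\label{sec:related}

\subsection{Localized conformal inference and ITEs}
Weighted conformal prediction \citep{tibshirani2019} is valid under a covariate shift whose likelihood ratio is known up to a constant. \citet{lei2021} used it for counterfactuals and ITEs. \citet{guan2023} showed that a quantile with weights centered at the query covers the score of a unit drawn from the kernel neighborhood; see also \citet[Section~2.3]{hore2025}. She tunes the bandwidth on the training data, subject to a cap on the share of infinite intervals. The closest work is \citet{delbianco2026}. They introduce the localization error and describe a query-specific rule that reaches a target kernel mass on the training fold. Our mass rule is that rule applied to the calibration fold along a continuous family of bandwidths. \citet{min2026} and \citet{conrad2026} bound the conditional coverage error of localized methods under smoothness assumptions. Our bounds on localized coverage use no such assumptions.

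\subsection{Data-dependent weights and neighborhoods}
One special case is classical. When distances have a continuous distribution, the $m-1$ nearest neighbors of $x_q$, given the distance to the $m$-th, are an i.i.d.\ sample from the corresponding ball \citep{kaufmann1992}. Split conformal prediction on those neighbors is therefore exactly valid for that ball. \citet{bugni2026} study the conditional coverage of nearest-neighbor conformal sets under local regularity conditions. The conditional i.i.d.\ property is not available for a smooth kernel, since the equation that defines the bandwidth involves every unit.

For general weights, \citet{barber2023} bound the coverage loss by total variation distances, which can be large when the score distribution varies across the neighborhood. Uniform deviation bounds allow a neighborhood or a predictor to be chosen from the data \citep{barber2021,yang2025}. Their error is of order at least the inverse square root of the relevant sample size. Theorem~\ref{thm:mass} has error $2\alpha/(m-1)$, and Theorem~\ref{thm:sharp}(ii) shows that no bound holding uniformly over bandwidth rules can reach this order. Its proof combines a leave-one-out identity with a bound on a reciprocal moment, a pattern familiar from adaptive false discovery rate control \citep{benjamini2006}.

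\section{Setup and targets}
\label{sec:setup}

\subsection{Calibration data and kernels}

We use the setting of \citet{delbianco2026}.

\begin{assumption}[Sampling and identification]
\label{ass:causal}
The units $(X,T,Y(0),Y(1))$ are i.i.d., the observed outcome is $Y=Y(T)$, $(Y(0),Y(1))\perp T\mid X$, and the propensity score is bounded away from $0$ and $1$.
\end{assumption}

The data are split into a training fold and a calibration fold. We condition on the training fold and on the treatment indicators of the calibration fold. Fix a query value $x_q$ and an arm $t$, and drop $t$ from the notation where possible. The $n$ calibration units of arm $t$ have scores $V_i=|Y_i-\hmu_t(X_i)|$, where $\hmu_t$ is fitted on the training fold. The pairs $(X_i,V_i)$ are then i.i.d.\ from a law $P$ on $\calX\times[0,\infty)$, on which we place no restriction.

\begin{assumption}[Kernel path]
\label{ass:path}
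The measurable functions $K_h:\calX\to[0,1]$, $h\in[0,\infty]$, are fixed given the training fold. For each $x$, the map $h\mapsto K_h(x)$ is continuous and nondecreasing on $[0,\infty]$, and $K_\infty(x)=1$.
\end{assumption}

The main example is the \emph{Gaussian path} $K_h(x)=\exp\{-\|x-x_q\|^2/(2h^2)\}$ on $\R^p$, defined at $h=0$ and $h=\infty$ by continuity. An importance-weighted distance also satisfies Assumption~\ref{ass:path}. Write
\[
W(h)=\sum_{i=1}^nK_h(X_i),\qquad c(h)=\E K_h(X_1),\qquad dP_h=\frac{K_h}{c(h)}\,dP .
\]
Thus $W(h)$ is the observed kernel mass, $nc(h)$ is its population counterpart, and $P_h$ is the law of a unit drawn from the neighborhood. Almost surely, $c(h)>0$ for every $h$ with $W(h)>0$.

The interval reported at the query is $[\hmu_t(x_q)\pm\hQ_h]$, where
\[
\hQ_h=\inf\Bigl\{s\in\R:\ \sum_{i=1}^nK_h(X_i)\ind\{V_i\le s\}\ge(1-\alpha)\{W(h)+1\}\Bigr\}.
\]
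The added $1$ is the weight of the query. The threshold is finite exactly when $\alpha\{W(h)+1\}\ge1$, and for every real $v$,
\begin{equation}
\label{eq:miss}
v>\hQ_h\quad\Longleftrightarrow\quad 1+\sum_{i=1}^nK_h(X_i)\ind\{V_i\ge v\}\le\alpha\{W(h)+1\}.
\end{equation}

\subsection{Coverage at a selected bandwidth}

\begin{definition}[Localized miscoverage]
\label{def:risk}
Let $M(h)=P_h\{(x,v):v>\hQ_h\}$. The localized miscoverage of a data-dependent bandwidth $\hh$ is $R(\hh)=\E M(\hh)$.
\end{definition}

So $R(\hh)$ is the probability that a new unit from the selected neighborhood has a score above the threshold reported at the query. For a fixed $h$ it is known that $R(h)\le\alpha$. \citet{delbianco2026} also consider a smaller threshold that varies over the neighborhood. We study only $\hQ_h$, which is the one that enters the ITE interval and the pointwise bound.

Let $G_x$ be the distribution function of $|Y(t)-\hmu_t(x)|$ given $X=x$. Their localization error is
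\[
\varepsilon(h)=\int\sup_s|G_x(s)-G_{x_q}(s)|\,dP_h .
\]

\section{The mass rule}
\label{sec:method}

\subsection{The procedure}

Fix an integer $m$ with $2\le m\le n$ and a floor $\hlow\in[0,\infty)$. The \emph{mass rule} is
\begin{equation}
\label{eq:rule}
\hh=\min\{h\ge\hlow:\ W(h)\ge m\}.
\end{equation}
By Assumption~\ref{ass:path} the minimum exists and $W(\hh)=\max\{m,W(\hlow)\}$. The floor may be zero. It may also be a bandwidth selected on the training fold, in which case the rule widens the kernel only for queries where the calibration mass falls short of $m$.

\subsection{Guarantees}

\begin{theorem}[Coverage of the mass rule]
\label{thm:mass}
Under Assumptions~\ref{ass:causal} and \ref{ass:path}, let $\alpha\in(0,1)$, let $2\le m\le n$ be an integer, and let $\hh$ be given by \eqref{eq:rule}.
\begin{enumerate}[(i)]
\item \textup{(Validity.)}
\[
R(\hh)\le\alpha\,\frac{m+1}{m-1}.
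\]
\item \textup{(Limited overcoverage.)} If the scores have a continuous distribution, then $R(\hh)\ge\{\alpha(m+1)-2\}/(m+2)$.
\item \textup{(Size of the neighborhood.)} If $c(\hlow)=0$, then $m\le(n+1)\,\E c(\hh)\le m+1$.
\end{enumerate}
\end{theorem}

The proof adds one unit to the sample and lets each of the $n+1$ units act as the test unit. Each then has its own bandwidth, so the units are judged under different weights. However, the total kernel mass changes by at most one across these bandwidths, and the weight reserved for the query absorbs that change. It remains to control the random normalizing constant $c(\hh)$. The next lemma compares it with a uniform order statistic, which is what it would be for nearest neighbors.

\begin{lemma}[Beta comparison]
\label{lem:beta}
Under Assumption~\ref{ass:path}, let $X_1,\dots,X_N$ be i.i.d.\ and let $2\le r\le N$ be an integer. Put
\[
S(h)=\sum_{i=1}^NK_h(X_i),\qquad a=\min\{h\ge\hlow:S(h)\ge r\},\qquad Z=\frac{r\,c(a)}{S(a)}.
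\]
Let $U_{(r)}$ be the $r$-th smallest of $N$ independent uniform variables on $[0,1]$. Then $\E(u-Z)_+\le\E(u-U_{(r)})_+$ for all $u\in[0,1]$. Moreover,
\[
\E[1/Z]\le\frac{N}{r-1}\qquad\text{and}\qquad r\le(N+1)\,\E Z\le r+1 .
\]
\end{lemma}

To reach a target miscoverage $\beta\in(0,1)$, choose
\begin{equation}
\label{eq:tuning}
m\ge1+\frac1\beta,\qquad \alpha=\beta\,\frac{m-1}{m+1}.
\end{equation}
Let $\hh_t$ be the resulting bandwidth in arm $t$, $\hC_t=[L_t,U_t]$ the resulting interval at $x_q$, and $\varepsilon_t$ the localization error of that arm.

\begin{corollary}[ITE intervals that are never infinite]
\label{cor:ite}
Suppose Assumptions~\ref{ass:causal} and \ref{ass:path} hold and each arm used has at least $m$ calibration units. With the choice \eqref{eq:tuning}, $\hC_t$ is bounded for every sample and $R(\hh_t)\le\beta$. Furthermore:
\begin{enumerate}[(a)]
\item \textup{(In-sample query.)} Let $q$ be a unit outside the training fold. Report $\hC_1-Y_q$ if $T_q=0$ and $Y_q-\hC_0$ if $T_q=1$. Given $X_q=x_q$ and $T_q=1-t$, this interval contains $\tau_q$ with probability at least $1-\beta-\E\varepsilon_t(\hh_t)$.
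\item \textup{(Out-of-sample query.)} Use \eqref{eq:tuning} with $\beta/2$ in each arm and report $[L_1-U_0,\,U_1-L_0]$. Given $X_q=x_q$, this interval contains $\tau_q$ with probability at least $1-\beta-\E\varepsilon_0(\hh_0)-\E\varepsilon_1(\hh_1)$.
\end{enumerate}
\end{corollary}

\begin{remark}[Controlling the expected localization error]
Suppose $c(\hlow)=0$ and $\varepsilon(h)\le\phi\{c(h)\}$ for a concave nondecreasing function $\phi$. Jensen's inequality and Theorem~\ref{thm:mass}(iii) give $\E\varepsilon(\hh)\le\phi\{(m+1)/(n+1)\}$. This is the bound for a fixed bandwidth with $c(h)=(m+1)/(n+1)$, a choice that requires knowing the covariate distribution.
\end{remark}

\begin{remark}[One bandwidth for both arms]
Corollary~\ref{cor:ite}(b) also holds with $\max(\hh_0,\hh_1)$ in both arms. Conditionally on the other arm, this bandwidth is the mass rule with a larger floor. An infinite floor gives ordinary split conformal prediction, which is valid.
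\end{remark}

\section{Lower bounds}
\label{sec:lower}

\subsection{The correction and the role of continuity}

Fix a finite grid $0<g_1<g_2<\dots<g_D=\infty$ with $D\ge3$. The \emph{grid rule} selects the smallest grid value with $W(g_j)\ge m$. For the Gaussian path on $\R$, let $R_{\mathrm{mass}}(\alpha,m)$ and $R_{\mathrm{grid}}(\alpha,m)$ be the suprema over $n\ge m$ and $P$ of the localized miscoverage of the two rules.

\begin{theorem}[Worst cases of the mass rule and the grid rule]
\label{thm:sharp}
Fix $\alpha\in(0,1/2)$, the floor, and the grid. As $m\to\infty$ through the integers,
\begin{enumerate}[(i)]
\item $\displaystyle\frac{\alpha(2-\alpha)+o(1)}{m}\le R_{\mathrm{mass}}(\alpha,m)-\alpha\le\frac{2\alpha}{m-1}$;
\item $\displaystyle R_{\mathrm{grid}}(\alpha,m)-\alpha\ge\frac{\alpha(1-\alpha)+o(1)}{\sqrt{2\pi m}}$.
\end{enumerate}
\end{theorem}

Part (i) confirms the warning of \citet{delbianco2026}: the uncorrected guarantee does fail. It also shows that no bound $\alpha\{1+\gamma/m+o(1/m)\}$ with $\gamma<2$ holds for all $\alpha$. At $\alpha=0.1$ the best coefficient lies between $1.9$ and $2$.

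Part (ii) has a simple mechanism. Suppose the units at $x_q$ have the largest scores. The grid rule jumps to the wider kernel exactly when those units are underrepresented in the sample, and that is when the wider kernel undercovers.

\subsection{Arbitrary bandwidth rules}

For real $m\ge(1-\alpha)/\alpha$, let $R^*(\alpha,m)$ be the supremum of $R(\hh)$ over all kernel paths, all $n\ge m$, all $P$, and all measurable rules with $W(\hh)\ge m$. These rules may use the scores and may depend on $P$. Put $\psi(r)=r-1-\log r$, and let $\rho:[0,\infty)\to[1,\infty)$ be the inverse of $\psi$ on $[1,\infty)$.

\begin{theorem}[Worst case over all rules]
\label{thm:any}
As $\alpha\to0$, uniformly in $m\ge(1-\alpha)/\alpha$,
\[
R^*(\alpha,m)=(1+o(1))\;\alpha\,\rho\Bigl(\frac{\log(1/\alpha)}{\alpha m}\Bigr).
\]
The same formula holds if the supremum is restricted to the Gaussian path on $\R$ and to rules that use the data only through the calibration covariates.
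\end{theorem}

Since $\rho(z)\sim z$ as $z\to\infty$, the value at $m=(1-\alpha)/\alpha$ is $(1+o(1))\,\alpha\log(1/\alpha)$. This is also the worst case with no constraint on the mass, because smaller masses give infinite intervals. In the other direction, $R^*/\alpha\to1$ if and only if $\alpha m/\log(1/\alpha)\to\infty$. The inflation factor of the mass rule tends to one already at $m\approx1/\alpha$.

\subsection{The smallest neighborhood with a finite interval}

We now allow procedures that are not conformal. A \emph{finite procedure} maps the data $(X_i,Y_i)_{i\le n}$ of one arm and an independent random variable to a bandwidth $\hh\in(0,\infty]$ and to intervals $\hC(x)$, $x\in\calX$, with finite, jointly measurable endpoints. It may use the covariate distribution. It is \emph{valid at level $\beta$} if $\Prob\{Y'\notin\hC(X')\}\le\beta$ for every conditional law of $Y$ given $X$. Here $X'$ is drawn from the covariate marginal of $P_{\hh}$ given the data, and $Y'$ from that conditional law at $X'$.

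\begin{theorem}[Necessary neighborhood mass]
\label{thm:size}
Take the Gaussian path on $\R^p$. Suppose the covariates have a bounded density that is bounded away from zero near $x_q$. For each $\delta\in(0,1)$ there are constants $C$ and $n_0$, depending only on $\delta$, $x_q$ and this density, with the following property. For all $n\ge n_0$ and $\beta\in(0,1)$, every finite procedure that is valid at level $\beta$ satisfies
\[
\sup_{P_{Y\mid X}}\ n\,\E c(\hh)\ \ge\ \frac{1-\delta}{\beta}-C .
\]
\end{theorem}

In this setting $c(0)=0$. Take $\hlow=0$, $m=\lceil1/\beta\rceil+1\le n$, and $\alpha$ as in \eqref{eq:tuning}. The intervals $[\hmu_t(x)\pm\hQ_{\hh}]$ then form a valid finite procedure with $n\,\E c(\hh)\le1/\beta+3$, by Theorem~\ref{thm:mass}. So the mass rule is first-order optimal as $\beta\to0$, even against procedures that know the covariate distribution.

\section{Implementation}
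\label{sec:impl}

\subsection{Kernel paths}

Assumption~\ref{ass:path} covers the following constructions.
\begin{itemize}
\item \emph{Gaussian kernel with a propensity factor.} Let the propensity bandwidth grow in proportion to $h$, so that both factors tend to one.
\item \emph{A grid of kernels.} Interpolate linearly between consecutive members of a finite increasing sequence that ends at the constant kernel. Theorem~\ref{thm:mass} then applies, and the loss in Theorem~\ref{thm:sharp}(ii) disappears.
\item \emph{Forest kernel.} Cutting all trees at smaller and smaller depths gives such a sequence.
\item \emph{Clipped weights.} For a positive weight function $w$ fixed on the training fold, take $K_h(x)=\min\{1,h\,w(x)\}$. Theorem~\ref{thm:mass} allows the clipping level to be set on the calibration covariates, with coverage for the clipped population. See \citet{wang2026} on clipping in conformal inference.
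\end{itemize}

\subsection{Algorithm}

For each arm required by Corollary~\ref{cor:ite}:
\begin{enumerate}[1.]
\item Fit $\hmu_t$ and fix the kernel path and the floor on the training fold.
\item Choose $m$ and $\alpha$ by \eqref{eq:tuning}, with $\beta/2$ for an out-of-sample query.
\item Keep $\hlow$ if $W(\hlow)\ge m$. Otherwise find the smallest solution of the monotone equation $W(h)=m$.
\item Report the interval together with $\hh$.
\end{enumerate}
The effective sample size $W^2/\sum_iK_h(X_i)^2$ is at least $W$. Hence, at the $90\%$ level, $m=30$ meets both size conditions of \citet{delbianco2026} at every query, and the level is multiplied by $29/31$.

\section{Discussion}
\label{sec:discussion}

Infinite intervals can be removed from localized conformal inference at the price of two units of kernel mass. The way the bandwidth is found matters. Solving the mass equation costs order $1/m$ in coverage, rounding its solution up to a grid can cost order $m^{-1/2}$, and an unrestricted search can multiply the miscoverage by about $\log(1/\alpha)$.

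The mass rule does not create local information. Where calibration units are scarce it selects a wide neighborhood, and $\E\varepsilon(\hh)$ may be large. For this reason $\hh$ should be reported. Our guarantees average over the calibration sample and are not conditional on $\hh$. They also say nothing about length: if $\alpha\{W(\hh)+1\}=1$ and all weights are positive, the threshold is the largest calibration score, so a larger $m$ will usually be preferable. The examples in Section~\ref{sec:lower} are worst cases, and we have not studied typical behavior by simulation.

Two questions remain open. One is the exact coefficient in Theorem~\ref{thm:sharp}(i), which we locate only between $2-\alpha$ and $2$. The other concerns rules that stop on the effective sample size. That quantity is not monotone in the weights, so Theorem~\ref{thm:mass} does not cover them.

\appendix
\section{Proofs}

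\begin{proof}[Proof of Lemma~\ref{lem:beta}]
Replace the path below $\hlow$ by the segment $K_h=(h-\hlow+1)K_{\hlow}$, $h\in[\hlow-1,\hlow]$. On the new path each $w_i(h)=K_h(X_i)$, and also $c(h)$, increases continuously from $0$ to $1$. Let $\sigma$ be the first $h$ on this path with $S(h)=r$. Then $Z=c(\sigma)$. Indeed, if $S(\hlow)\le r$, then $\sigma=a$ and $S(a)=r$. Otherwise $a=\hlow$ and $K_\sigma=\{r/S(a)\}K_a$.

Add an independent copy $X_{N+1}$ and put $S^+=S+w_{N+1}$. Let $\sigma_i$ be the first time at which $S^+-w_i$ reaches $r$, so that $\sigma_{N+1}=\sigma$. Let $\sigma'$ and $\sigma''$ be the first times at which $S^+$ reaches $r$ and $r+1$. Since $0\le w_i\le1$,
\[
\sigma'\le\sigma_i\le\sigma''\quad\text{for all }i,\qquad S^+(\sigma')=r,\qquad S^+(\sigma'')=r+1 .
\]
Because $w_{N+1}$ is independent of $\sigma$, symmetry gives $(N+1)\,\E Z=\E\sum_iw_i(\sigma_i)$. The sum lies in $[r,r+1]$, which proves the last claim.

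Fix $u\in[0,1]$ and choose $g$ with $c(g)=u$. Considering $\sigma\le g$ and $\sigma>g$ separately, monotonicity gives
\[
(u-Z)_+=\E\bigl[\{w_{N+1}(g)-w_{N+1}(\sigma)\}_+\bigm|\sigma\bigr].
\]
Therefore
\begin{align*}
(N+1)\,\E(u-Z)_+&=\E\sum_{i=1}^{N+1}\{w_i(g)-w_i(\sigma_i)\}_+\\
&\le\E\sum_{i=1}^{N+1}\{w_i(g)-w_i(\sigma')\}_+=\E\{S^+(g)-r\}_+ .
\end{align*}
The last equality holds because the differences $w_i(g)-w_i(\sigma')$ are all nonnegative or all nonpositive. Now replace the $w_i(g)$ by conditionally independent Bernoulli variables with these means. By Jensen's inequality the right side is at most $\E\{\mathrm{Bin}(N+1,u)-r\}_+$. This function of $u$ vanishes at $0$ and, since $r$ is an integer, has derivative
\[
(N+1)\,\Prob\{\mathrm{Bin}(N,u)\ge r\}=(N+1)\,\Prob(U_{(r)}\le u).
\]
It thus equals $(N+1)\,\E(u-U_{(r)})_+$, which proves the comparison. Finally, $Z\in(0,1]$ almost surely, and for $z\in(0,1]$,
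\[
\frac1z=1+(1-z)_++\int_0^12u^{-3}(u-z)_+\,du .
\]
Hence $\E[1/Z]\le\E[1/U_{(r)}]=N/(r-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mass}]
Let $N=n+1$ and let $(X_N,V_N)$ be a further independent draw from $P$. Write $w_i(h)=K_h(X_i)$ and $S=\sum_{i\le N}w_i$. Define
\[
h_{-i}=\min\{h\ge\hlow:S(h)-w_i(h)\ge m\},\qquad D_i=S(h_{-i})-w_i(h_{-i}).
\]
Let $I$ be the set of indices $i\le N$ for which
\begin{equation}
\label{eq:strange}
1+\sum_{j\ne i}w_j(h_{-i})\ind\{V_j\ge V_i\}\le\alpha(D_i+1).
\end{equation}
We have $h_{-N}=\hh$ and $D_N=W(\hh)$. By \eqref{eq:miss}, $N\in I$ exactly when $V_N>\hQ_{\hh}$. The definition of $P_h$ and symmetry give
\begin{equation}
\label{eq:loo}
R(\hh)=\E\Bigl[\frac{w_N(h_{-N})}{c(h_{-N})}\ind\{N\in I\}\Bigr]=\frac1N\,\E\sum_{j\in I}\frac{w_j(h_{-j})}{c(h_{-j})}.
\end{equation}

Let $a$ and $b$ be the smallest $h\ge\hlow$ with $S(h)\ge m$ and with $S(h)\ge m+1$. By continuity,
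\[
S(a)=\max\{m,S(\hlow)\},\quad S(b)=\max\{m+1,S(\hlow)\},\quad D_i=\max\{m,S(\hlow)-w_i(\hlow)\}.
\]
Since $0\le w_i\le1$, for every $i$,
\begin{equation}
\label{eq:sandwich}
a\le h_{-i}\le b,\qquad S(b)-1\le D_i\le S(a).
\end{equation}

\emph{Part (i).} If $I$ is nonempty, let $i\in I$ have the smallest score in $I$. All weights are nondecreasing in $h$, so
\begin{align*}
\sum_{j\in I}w_j(h_{-j})\le\sum_{j\in I}w_j(b)
&\le\sum_{j\in I}w_j(h_{-i})+S(b)-S(h_{-i})\\
&=\sum_{j\in I\setminus\{i\}}w_j(h_{-i})+S(b)-D_i\\
&\le\sum_{j\ne i}w_j(h_{-i})\ind\{V_j\ge V_i\}+1\ \le\ \alpha(D_i+1).
\end{align*}
The last line uses \eqref{eq:sandwich} and then \eqref{eq:strange}. Also $D_i+1\le S(a)+1\le(m+1)S(a)/m$, and $c(h_{-j})\ge c(a)$. Insert these bounds in \eqref{eq:loo} and apply Lemma~\ref{lem:beta} with $r=m$:
\[
R(\hh)\le\frac{\alpha(m+1)}{N}\,\E\Bigl[\frac{S(a)}{m\,c(a)}\Bigr]\le\alpha\,\frac{m+1}{m-1}.
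\]

\emph{Part (ii).} Assume $\alpha(m+1)>2$, since otherwise there is nothing to prove. The scores are almost surely distinct. The unit with the smallest score is not in $I$, because for it the left side of \eqref{eq:strange} is $D_i+1$. Let $i$ have the largest score among units outside $I$. By \eqref{eq:sandwich} and the failure of \eqref{eq:strange},
\begin{align*}
\sum_{j\in I}w_j(h_{-j})\ge\sum_{j:V_j>V_i}w_j(a)
&\ge\sum_{j:V_j>V_i}w_j(h_{-i})-\{S(b)-S(a)\}\\
&\ge\alpha(D_i+1)-2\ \ge\ \alpha S(b)-2\ \ge\ \{\alpha(m+1)-2\}\frac{S(b)}{m+1}.
\end{align*}
Let $Z=(m+1)c(b)/S(b)$. Since $c(h_{-j})\le c(b)$, \eqref{eq:loo} gives $R(\hh)\ge\{\alpha(m+1)-2\}\,\E[1/Z]/N$. By Jensen's inequality and Lemma~\ref{lem:beta} with $r=m+1$, $\E[1/Z]\ge(N+1)/(m+2)$.

\emph{Part (iii).} If $c(\hlow)=0$, then $W(\hh)=m$ almost surely. Apply Lemma~\ref{lem:beta} to the $n$ calibration units with $r=m$, for which $Z=c(\hh)$.
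\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ite}]
By \eqref{eq:tuning}, $\alpha\{W(\hh)+1\}\ge\alpha(m+1)=\beta(m-1)\ge1$, so the threshold is finite. Theorem~\ref{thm:mass}(i) gives $R(\hh)\le\beta$.

The passage to the query follows \citet{delbianco2026}. By unconfoundedness, $G_x$ is the conditional distribution function of the calibration scores, and $G_{x_q}$ is that of $|Y_q(t)-\hmu_t(x_q)|$ in both cases (a) and (b). The query is independent of the calibration pairs of arm $t$. Hence $Y_q(t)\in\hC_t$ has probability
\[
\E G_{x_q}(\hQ_{\hh})\ge\E\int G_x(\hQ_{\hh})\,dP_{\hh}-\E\varepsilon(\hh)=1-R(\hh)-\E\varepsilon(\hh).
\]
In (a), $\tau_q$ is covered exactly when $Y_q(t)$ is. In (b), it is covered whenever both potential outcomes are, and the union bound applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take $x_q=0$. In both examples we first let $n\to\infty$ with $m$ fixed. Let $N_0$ be the number of calibration units at $0$.

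\emph{Part (i).} The upper bound is Theorem~\ref{thm:mass}(i). For the lower bound, rescale the covariate so that $\hlow<1$. Put
\[
\ell=\alpha(m+1)-1-1/m,\qquad \nu=m-\ell-m^{2/3},
\]
both positive for large $m$. Let $x_1=\sqrt{2\log\log n}$ and $x_2=\sqrt{2\log n}$, and define $P$ as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Covariate & $0$ & $x_1$ & $x_2$\\
\midrule
Probability & $\nu/n$ & $\ell\log n/n$ & remainder\\
Score uniform on & $(1,2)$ & $(2,3)$ & $(0,1)$\\
\bottomrule
\end{tabular}
\end{center}
Then $N_0$ converges in law to $J\sim\mathrm{Poisson}(\nu)$. The counts at $x_1$ and $x_2$, divided by $\log n$ and $n$, converge in probability to $\ell$ and $1$, also conditionally on any fixed value of $N_0$. Parametrize the bandwidth by $h^{-2}=1-\log y/\log n$. Then
\[
K_h(x_2)=\frac yn,\qquad K_h(x_1)=\frac{y^{\log\log n/\log n}}{\log n}.
\]
Given $N_0=j$, uniformly for $y$ in compact subsets of $(0,\infty)$, we have $h\to1$, $W(h)\to j+\ell+y$ in probability, and $nc(h)\to\nu+\ell+y$.

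Let $1\le j<m-\ell$. The selected value of $y$ then tends to $m-\ell-j$, so $nc(\hh)\to m+\nu-j$. The observed and the population kernel mass at $x_1$ both tend to $\ell$, and $1+\ell<\alpha(m+1)$. By \eqref{eq:miss}, with probability tending to one, every value above the largest observed score at $0$ exceeds $\hQ_{\hh}$. This includes all scores at $x_1$ and an expected fraction $1/(j+1)$ of the scores at $0$. With $\Delta=J-\nu$ we obtain, for large $m$,
\[
R_{\mathrm{mass}}(\alpha,m)\ge\E\Bigl[\frac{\ell+\nu/(J+1)}{m-\Delta}\,\ind\{|\Delta|<m^{2/3}\}\Bigr].
\]
As $m\to\infty$, $\nu\sim(1-\alpha)m$, and $\Prob(|\Delta|\ge m^{2/3})$ decays faster than any power of $m$. On $\{|\Delta|<m^{2/3}\}$ we have $\nu/(J+1)=1+o(1)$ uniformly. Use
\[
\frac1{m-\Delta}=\frac1m+\frac{\Delta}{m^2}+\frac{\Delta^2}{m^2(m-\Delta)},\qquad \E\Delta=0,\qquad\E\Delta^2=\nu .
\]
The expectation equals
\[
\frac{\ell+1}{m}+\frac{\ell\nu}{m^3}+o(1/m)=\alpha+\frac{\alpha+\alpha(1-\alpha)}{m}+o(1/m).
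\]

\emph{Part (ii).} Put $L=(m+1)(1-\alpha)/\alpha>m$, and choose $x_n$ with $K_{g_2}(x_n)=L/n$. With probability $m/n$, let $X=0$ and let $V$ be uniform on $(1,2)$. Otherwise let $X=x_n$ and let $V$ be uniform on $(0,1)$. Then $N_0$ converges in law to $J\sim\mathrm{Poisson}(m)$, and $nK_{g_1}(x_n)=n(L/n)^{g_2^2/g_1^2}\to0$.

If $N_0=j\ge m$, the rule selects $g_1$, and $P_{g_1}(X=0)\to1$. By \eqref{eq:miss}, a new score at $0$ is missed if its rank from the top among the $j+1$ scores at $0$ is at most $\alpha(j+1)$. The conditional miscoverage therefore has lower limit at least $\lfloor\alpha(j+1)\rfloor/(j+1)\ge\alpha-1/m$.

If $N_0=j<m$, the rule selects $g_2$ for large $n$, with $W(g_2)\to j+L$ and $nc(g_2)\to m+L$. For $v\in(0,1)$, the left side of the inequality in \eqref{eq:miss} tends in probability to $1+j+L(1-v)$. So $v$ is missed with probability tending to one if
\[
L(1-v)<\alpha(j+L+1)-1-j=(1-\alpha)(m-j).
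\]
The right side lies in $(0,L)$, and $m+L\le(m+1)/\alpha$. The conditional miscoverage has lower limit at least
\[
\frac{m+(1-\alpha)(m-j)}{m+L}\ge\alpha-\frac1m+\frac{\alpha(1-\alpha)(m-j)}{m+1}.
\]
By Fatou's lemma, $R_{\mathrm{grid}}\ge\alpha-1/m+\alpha(1-\alpha)\,\E(m-J)_+/(m+1)$. Finally, $\E(m-J)_+=m\,\Prob(J=m)\sim\sqrt{m/(2\pi)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Assume $\alpha\le1/2$. Write $\Lambda=\log(1/\alpha)$, $k=\alpha m\ge1/2$, and $\rho_0=\rho(\Lambda/k)$, so that $k\psi(\rho_0)=\Lambda$. Fix $\delta\in(0,1)$.

\emph{Upper bound.} We use two standard Chernoff bounds for a sum $A$ of independent $[0,1]$-valued variables and $y>0$. If $\E A\le y$, then $\Prob\{A\ge(1+\delta)y\}\le e^{-\delta^2y/3}$. If $\E A\ge ry$ with $r\ge1$, then $\Prob(A\le y)\le e^{-y\psi(r)}$. Since $(1+\delta\alpha)^j\ge1+j\delta\alpha$, we also have
\begin{equation}
\label{eq:geom}
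\sum_{j\ge0}\exp\{-z(1+\delta\alpha)^j\}\le e^{-z}\Bigl(1+\frac1{z\delta\alpha}\Bigr),\qquad z>0 .
\end{equation}

Extend the path to $[-1,0]$ by $K_h=(1+h)K_0$, so that $c$ takes every value in $[0,1]$. Put $\lambda_j=m(1+\delta\alpha)^j/(1+\delta)$. Choose $g_j$ with $nc(g_j)=\lambda_j$ if $\lambda_j<n$, and set $g_j=\infty$ otherwise. Let $\Omega$ be the event that $W(g_j)<(1+\delta)\lambda_j$ for all $j\ge0$. As $\lambda_0\ge1/(4\alpha)$, the first Chernoff bound and \eqref{eq:geom} give $\Prob(\Omega^c)=o(\alpha)$, uniformly in $m$, $n$, $P$ and the path.

Fix $r\ge\rho_0$ and put $u=\delta+(1+\delta)^2r$. We bound the probability of $\Omega\cap\{M(\hh)>\alpha u\}$, and may assume $\alpha u<1$. For $j$ with $\lambda_j<n$, define the nonrandom quantities
\[
y_j=\alpha(1+\delta)^2\lambda_j,\qquad T_j(s)=n\,\E[K_{g_j}(X)\ind\{V>s\}],\qquad s_j=\inf\{s:T_j(s)\le ry_j\}.
\]
Since $0<ry_j<\lambda_j$, $s_j$ is finite. Moreover $T_j(s_j)\le ry_j$, and the sum $A_j=\sum_iK_{g_j}(X_i)\ind\{V_i\ge s_j\}$ has mean at least $ry_j$.

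On $\Omega$ we have $W(g_0)<m$, so $g_j<\hh\le g_{j+1}$ for some $j$ with $\lambda_j<n$. If also $M(\hh)>\alpha u$, then by monotonicity of the path
\[
T_j(\hQ_{\hh})\ge nc(\hh)M(\hh)-(\lambda_{j+1}-\lambda_j)>\alpha(u-\delta)\lambda_j=ry_j .
\]
Hence $\hQ_{\hh}<s_j$. By the definition of $\hQ_{\hh}$,
\[
A_j\le\sum_iK_{\hh}(X_i)\ind\{V_i>\hQ_{\hh}\}\le\alpha W(\hh)\le\alpha(1+\delta)\lambda_{j+1}\le y_j .
\]
Now $y_j\ge k(1+\delta\alpha)^j$ and $k\psi(r)\ge\Lambda$. The second Chernoff bound and \eqref{eq:geom} give
\[
\Prob\bigl(\Omega\cap\{M(\hh)>\alpha u\}\bigr)\le e^{-k\psi(r)}\Bigl(1+\frac1{\Lambda\delta\alpha}\Bigr)\le e^{\Lambda-k\psi(r)},
\]
where the last step holds once $\alpha+1/(\delta\Lambda)\le1$. Since $\psi$ is convex and $\psi(1)=0$, we have $k\psi(r)-\Lambda\ge\Lambda(r-\rho_0)/(\rho_0-1)$. Integrating over $r\ge\rho_0$ yields
\[
R(\hh)\le o(\alpha)+\alpha\bigl\{\delta+(1+\delta)^2\rho_0(1+1/\Lambda)\bigr\}.
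\]
As $\rho_0\ge1$ and $\delta$ is arbitrary, the upper bound follows.

\emph{Lower bound.} It suffices to treat sequences with $\alpha\to0$ along which $\rho_0$ has a limit in $[1,\infty]$. The rule $\hh=\infty$, with continuous scores and $n\to\infty$, gives $R^*\ge\alpha$. This settles the case of limit $1$.

Otherwise $k=\Lambda/\psi(\rho_0)=O(\Lambda)$. Take $\delta$ so small that $r=(1-\delta)\rho_0>1$ eventually, and put
\[
L=\lfloor\delta/(\alpha r)\rfloor,\qquad \kappa=\lfloor\alpha(m+1)\rfloor-1\ge0 .
\]
Take the Gaussian path on $\R$ with $x_q=0$. Let $(X,V)=(0,0)$ with probability $(1+\delta)m/n$. For $1\le j\le L$, let $(X,V)=(n^{2j},j)$ with probability $rk/n$. Give the remaining probability to $(n^{2L+2},L+1)$. As $n\to\infty$, the counts $N_0,\dots,N_L$ of the first $L+1$ atoms converge jointly to independent Poisson variables.

If $N_0\ge m+1$ and some $j\in\{1,\dots,L\}$ has $N_j\le\kappa$, take the first such $j$ and set $\hh=n^{2j+1}$. Otherwise set $\hh=\infty$. This rule uses only covariates and has $W(\hh)\ge m$. In the first case, atoms of index at most $j$ have weight at least $e^{-1/(2n^2)}$, and the others have weight at most $e^{-n^2/2}$. For large $n$,
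\[
1+\sum_iK_{\hh}(X_i)\ind\{V_i\ge j\}\le1+\kappa+ne^{-n^2/2}\le\alpha(m+2)\le\alpha\{W(\hh)+1\}.
\]
By \eqref{eq:miss} the score $j$ is missed. Since $Lrk\le\delta m$, it follows that $M(\hh)\ge\alpha r/(1+2\delta)-o(1)$ as $n\to\infty$.

It remains to show that the limiting probability of the first case tends to one as $\alpha\to0$. For the event $N_0\ge m+1$ this follows from $m\to\infty$. Next, $\rho(z)\le2z+2$, so $r$ and $rk$ are $O(\Lambda)$. Also $|\kappa-k|\le2$. Stirling's formula gives
\[
\log\Prob\{\mathrm{Poisson}(rk)=\kappa\}=-k\psi(r)+O(\log\Lambda),\qquad \log L=\Lambda+O(\log\Lambda).
\]
By convexity, $k\psi(r)\le\Lambda(r-1)/(\rho_0-1)\le(1-\delta)\Lambda$. Hence $L\,\Prob\{\mathrm{Poisson}(rk)\le\kappa\}\to\infty$, and by independence a suitable $j$ exists with probability tending to one. Thus $\liminf R^*/(\alpha\rho_0)\ge(1-\delta)/(1+2\delta)$. Let $\delta\to0$.
\end{proof}

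\begin{proof}[Proof of Theorem~\ref{thm:size}]
In this proof $P_h$ denotes the covariate marginal. Let $\Sigma$ be the supremum in the statement and put $\nu=4/\delta$.

\emph{Step 1: a small ball.} Let $B$ be a ball centered at $x_q$ with probability $\nu/n$. By the lower bound on the density, its radius $r_n$ satisfies $nr_n^p=O(1)$. Put $g=r_n/\sqrt\delta$, so that $K_g\ge1-\delta/2$ on $B$. By the upper bound on the density, $nc(g)\le C$ for $n\ge n_0$, with constants as in the statement.

For $h\ge g$ we have $P_h(B)\ge(1-\delta/2)\nu/\{nc(h)\}$. For $h<g$, the ratio $K_h/K_g$ decreases with the distance from $x_q$, so $P_h(B)\ge P_g(B)$. In both cases
\begin{equation}
\label{eq:ball}
P_h(B)\ge\frac{(1-\delta/2)\nu}{nc(h)+C}.
\end{equation}

\emph{Step 2: outcome values.} Fix $\eta>0$ and let $\hU(x)$ be the upper endpoint of $\hC(x)$. Define $0=y_0<y_1<\cdots$ recursively. Given $y_0,\dots,y_{j-1}$, run the procedure on the random covariates with each fixed outcome vector $\mathbf y\in\{y_0,\dots,y_{j-1}\}^n$, and call the output $(\hh_{\mathbf y},\hU_{\mathbf y})$. There are finitely many such vectors and the endpoints are finite. We can therefore choose $y_j$ so large that
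\begin{equation}
\label{eq:values}
\sum_{\mathbf y}\E\,P_{\hh_{\mathbf y}}\{x:\hU_{\mathbf y}(x)\ge y_j\}\le\eta\,2^{-j}.
\end{equation}

\emph{Step 3: a prior on outcome laws.} Fix $A\ge1$ and let $\Theta$ have density $A\theta^{-2}$ on $[A,\infty)$. Given $\Theta$, let $Z_1,\dots,Z_n,Z'$ be i.i.d.\ uniform on $(0,\Theta)$. All of these are independent of the calibration covariates and of the randomization. Set
\[
Y_i=y_{\lceil Z_i\rceil}\ind\{X_i\in B\},\qquad Y'=y_{\lceil Z'\rceil}\ind\{X'\in B\},
\]
where $X'\sim P_{\hh}$ given the data. Each value of $\Theta$ defines a conditional law of $Y$ given $X$. Under the mixture, the miscoverage is therefore at most $\beta$, and $n\,\E c(\hh)\le\Sigma$.

Let $J$ be the number of $X_i$ in $B$, and let $Z^*$ be the maximum of $A$ and the corresponding $Z_i$. Condition on the calibration covariates, the randomization, these $Z_i$, and $X'$. The density of $\Theta$ is then proportional to $\theta^{-J-2}$ on $[Z^*,\infty)$. So the conditional probability of $Z'>Z^*+1$ is
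\[
\frac1{J+2}\Bigl(\frac{Z^*}{Z^*+1}\Bigr)^{J+1}\ge\frac{(1+1/A)^{-n-1}}{J+2}.
\]
Let $F=\{X'\in B,\ Z'>Z^*+1\}$. On $F$, with $j=\lceil Z^*\rceil+1$, all observed outcomes lie in $\{y_0,\dots,y_{j-1}\}$ and $Y'\ge y_j$. Summing \eqref{eq:values} over $j$ gives $\Prob(F\cap\{Y'\in\hC(X')\})\le\eta$. Hence $\Prob(F)\le\beta+\eta$.

On the other hand, $\E J=\nu$ and $(u,v)\mapsto1/(uv)$ is convex on $(0,\infty)^2$. By \eqref{eq:ball} and Jensen's inequality,
\[
(1+1/A)^{n+1}\,\Prob(F)\ge\E\Bigl[\frac{(1-\delta/2)\nu}{\{nc(\hh)+C\}(J+2)}\Bigr]\ge\frac{(1-\delta/2)\nu}{(\Sigma+C)(\nu+2)}\ge\frac{1-\delta}{\Sigma+C}.
\]
Letting $A\to\infty$ and $\eta\to0$ gives $\Sigma+C\ge(1-\delta)/\beta$.
\end{proof}

\end{document}
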